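# The price of an unknown missingness mechanism: optimal exponential bounds for empirical measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random vector has a part that is always observed and categorical components that may be missing. Its distribution is unrestricted. The missingness mechanism need not be ignorable or monotone, and is known only to lie in a class with $e^D$ members. We prove a Vapnik–Chervonenkis type inequality for this problem, valid for every sample size $n$. Its radius is given by a function $\Omega$, defined by an optimization over a single observation under a mutual information constraint. In the worst case over classes of the given size, the radius and the exponent are asymptotically optimal. The same function gives the worst-case minimax risk for the probability of a set up to universal constants. When the admissible mechanisms form a closed set, it also gives the exact limit of this risk as $D/n\to\kappa>0$. For one block, not necessarily categorical, that is missing at random and observed with probability at least $p_{\min}$, the worst-case risk is asymptotic to $\sqrt{1-p_{\min}}\,D/(2p_{\min}n)$ when $\sqrt n\ll D\ll n$. We also treat two nonmonotone models and classification with missing covariates.

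**AMS 2000 subject classifications:** Primary 62G05, 62C20; secondary 60E15, 62B10, 62H30.

**Keywords and phrases:** Exponential bounds, Vapnik–Chervonenkis, missing data, minimax risk, mutual information, classification.

## 1. Introduction

Let $X=(Y,Z)$ have distribution $\mu$. The vector $Y\in\mathbb R^d$, $d\ge1$, is recorded for every case, while some or all of the $k$ components of $Z$ can be lost. From $n$ independent cases we wish to estimate $\mu(A)$ for all sets $A$ in a class $\mathcal A$. If nothing is lost, the empirical measure $\mu_n(A)=n^{-1}\sum_iI\{X_i\in A\}$ is available, and by Vapnik and Chervonenkis (1971),

$$P\Big\{\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|>\epsilon\Big\}\le 8S(\mathcal A,n)e^{-n\epsilon^2/32}.\tag{1}$$

Here $S(\mathcal A,n)$ is the largest number of subsets that $\mathcal A$ picks out of $n$ points.

Chenouri, Mojirsheibani and Montazeri (2009) extended (1) to the case where $Z$ is lost as a block. With $\delta$ indicating that $Z$ is observed, they assumed missingness at random (MAR):

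$$P\{\delta=1\mid Y,Z\}=p(Y)\ge p_{\min}>0.\tag{2}$$

Their estimator $\breve\mu_n$ weights the complete cases by the inverse of a least-squares fit from a class $\mathcal P$. Throughout this article $\mathcal P$ has at most $N$ members and $D=\log N$. For such a class their Theorem 5 gives the following.

**Theorem 1.** *If (2) holds with $p\in\mathcal P$, then for $0<\epsilon\le1$ and some $c=c(p_{\min})>0$,*

$$P\Big\{\sup_{A\in\mathcal A}|\breve\mu_n(A)-\mu(A)|>\epsilon\Big\}\le 8S(\mathcal A,n)e^{-cn\epsilon^2}+16Ne^{-cn\epsilon^4}.$$

This bound charges $(D/n)^{1/4}$ for not knowing $p$. Some charge is unavoidable, since no uniformly consistent estimator exists when both $p$ and $\mu$ are unrestricted (Robins and Ritov, 1997).

Recent work shows that a nuisance function can cost as little as its squared estimation error, which is $D/n$ here. See Wang and Shah (2024) for sparse logistic propensity scores, and Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) for general classes. These results concern treatment effects, related linear functionals and partially linear models, and they leave constants unspecified. For nonmonotone MAR data, Sun and Tchetgen Tchetgen (2018) use a parametric mechanism, and Chérief-Abdellatif and Näf (2026) use a smooth density. For classes of nonignorable mechanisms, Cai et al. (2025) characterize identifiability and give sufficient conditions for estimation.

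This leaves a general question. Fix any assumption about how values go missing. What is the best bound that holds for every class $\mathcal P$ of a given size, with no assumption on $\mu$? For categorical $Z$ we answer it with one formula, constants included. Theorem 2 is the bound and Theorem 3 is its converse. Theorems 4 and 5 apply the formula to particular models, and Theorem 6 applies it to classification.

The proofs combine ideas from two literatures. The duality step follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009), who treat convex models. Our model is a union of $N$ convex sets, and the union bounds used for such models (Cai and Low, 2004) would charge $\sqrt{D/n}$ under (2). We replace them by the chain rule argument of Shannon theory (Csiszár and Körner, 2011). The converse joins the construction of Robins and Ritov to the soft covering lemma of Wyner (1975), in the one-shot form found in Cuff (2013).

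**Remark 1.** *Like Chenouri et al., we assume that suprema over $\mathcal A$, and selections from $\mathcal A$, are measurable. This holds when $\mathcal A$ is countable. Logarithms are natural.*

## 2. Main results

Except in Section 2.1 and where it is invoked, $Z$ takes values in a finite product set $\mathcal Z$ with $q$ elements. Let $\Delta\subseteq\{1,\dots,k\}$ list the recorded components, and put $O=(\Delta,Z_\Delta)$, with values in a finite set $\mathcal O$. The data are $(Y_i,O_i)$, $i=1,\dots,n$.

A *mechanism* is a conditional law $\pi(o\mid z)$ of $O$ given $Z$. An assumption about missingness, ignorable or not, is a nonempty set $\mathcal T$ of mechanisms. The class $\mathcal P$ consists of measurable maps from $\mathbb R^d$ to $\mathcal T$. One of these maps gives the mechanism in force at each value of $Y$. The law $\mu$ is arbitrary.

The answer is expressed through a problem with one observation. A *scenario* consists of two laws $Q^+,Q^-$ of a vector $(U,J,Z,O)$, with $U$ and $J$ finitely valued, together with mechanisms $\pi^\pm_{u,j}\in\mathcal T$. We require that **$(U,O)$ have the same law under $Q^+$ and $Q^-$**. Put

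$$P^\pm(u,j,z,o)=Q^\pm(u,j,z)\,\pi^\pm_{u,j}(o\mid z).$$

The *gap* of the scenario is the total variation distance between the two laws of $(U,Z)$. Define

$$\Omega(\kappa,\gamma)=\sup\big\{\text{gap}:\ I_{Q^\pm}(J;O\mid U)\le\kappa,\ \ \mathrm{KL}(Q^\pm\|P^\pm)\le\gamma\big\},\tag{3}$$

where $I(\,\cdot\,;\cdot\mid\cdot\,)$ is conditional mutual information and the constraints apply to both signs.

One can think of $U$ as a recorded stratum and of $J$ as a hidden variable that affects both $Z$ and the mechanism. Then $\Omega(\kappa,0)$ is the width of a sensitivity analysis in which the hidden variable reveals at most $\kappa$ nats. Limits of this kind on a confounder have been used as assumptions, for example by Jiang, Wei and Kocaoglu (2023). Here the limit arises from the size of $\mathcal P$. The parameter $\gamma$ allows for sampling fluctuation. By Lemma 1 below, (3) is a finite-dimensional problem and $\Omega$ is concave.

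**Theorem 2.** *Let $n\ge1$, $\gamma>0$ and $r>\frac12\Omega(D/n,\gamma)$. There is an estimator $\widehat\mu_n$ such that, for every $\mu$, every member of $\mathcal P$ and every $v\ge1$,*

$$P\Big\{\sup_{A\in\mathcal A}|\widehat\mu_n(A)-\mu_n(A)|>(2v-1)r\Big\}\le2S(\mathcal A,qn)\,e^{-vn\gamma}.$$

*The bound also holds conditionally on $X_1,\dots,X_n$.*

The main case is $v=1$. It says that the incomplete data recover the complete-data empirical measure to within $r$, and (1) then bounds the distance to $\mu$. Integrating over $v$ gives

$$E\sup_{A\in\mathcal A}|\widehat\mu_n(A)-\mu_n(A)|\le r\Big(1+\frac{4S(\mathcal A,qn)e^{-n\gamma}}{n\gamma}\Big).\tag{4}$$

**Remark 2.** *The estimator depends on $\gamma$ and $r$. It solves a convex program of exponential size, and we make no claim of computational efficiency. It need not be additive in $A$, but projecting it onto probability measures in the supremum norm at most doubles its error.*

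*Infinite classes can also be treated. Suppose that on any $n$ points each member of $\mathcal P$ is entrywise at most $e^{1/n}$ times one of $N$ fixed members. Every conditional probability is then at most $e$ times its value under one of those members, so Theorem 2 holds with an extra factor $e$. A bounded family with $s$ parameters and uniformly Lipschitz log-probabilities thus has $D=O(s\log n)$.*

To state the converse, define the worst-case minimax risk

$$\mathcal R_n(N)=\sup_{|\mathcal P|\le N}\ \sup_A\ \inf_{\widehat\mu}\ \sup_{\mu,\ \pi\in\mathcal P}E|\widehat\mu-\mu(A)|.$$

The estimator may be tailored to $\mathcal P$ and $A$. A particular class can of course be easier than the worst one.

**Theorem 3.**

*(i) There are universal constants $c,C>0$ such that for every $\mathcal Z$, $\mathcal T$, $n\ge1$ and $N\ge2$,*

$$c\big\{\Omega(D/n,1/n)+n^{-1/2}\big\}\le\mathcal R_n(N)\le C\big\{\Omega(D/n,1/n)+n^{-1/2}\big\}.$$

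*(ii) If $\mathcal T$ is closed and $D/n\to\kappa\in(0,\infty)$, then*

$$\mathcal R_n(N)\to\tfrac12\,\Omega(\kappa,0).$$

*The same limiting error is attainable uniformly over any $\mathcal A$ with $\log S(\mathcal A,n)=o(n)$.*

*(iii) Let $\kappa,\gamma>0$ and $r<\frac12\Omega(\kappa,\gamma)$. For all large $n$ there are a set $A$ and a class with $\log|\mathcal P|\le n\kappa$ such that every estimator satisfies*

$$P\{|\widehat\mu-\mu_n(A)|>r\}\ge e^{-n\gamma}$$

*for some $\mu$ and some member of $\mathcal P$.*

Part (iii) shows that the trade-off between radius and exponent in Theorem 2 is exact. Part (ii) describes the whole passage from small classes to the situation of Robins and Ritov, which is reached once the information constraint no longer binds.

By concavity, either $\Omega(\cdot,0)$ vanishes identically or $\mathcal R_n(N)$ is at least a constant times $\min(1,D/n)$. A price linear in $D/n$ is therefore the smallest nonzero price that any assumption can have.

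### 2.1. One block missing at random

We return to model (2), with $p\in\mathcal P$ and $p_{\min}<1$. Here $Z\in\mathbb R^k$ is arbitrary. Put

$$\Lambda=\frac{\sqrt{1-p_{\min}}}{2p_{\min}}.$$

**Theorem 4.**

*(i) There are universal constants $c,C>0$ such that, for every $n\ge1$ and $\epsilon>0$, some estimator satisfies*

$$P\Big\{\sup_{A\in\mathcal A}|\widehat\mu_n(A)-\mu(A)|>\frac{\Lambda D}{n}+\epsilon\Big\}\le C\,S(\mathcal A,n)\,e^{-cnp_{\min}^2\epsilon^2}$$

*for every $\mu$ and every $p\in\mathcal P$.*

*(ii) If $D/\sqrt n\to\infty$ and $D/n\to0$, then $\mathcal R_n(N)=(1+o(1))\,\Lambda D/n$.*

The charge $(D/n)^{1/4}$ of Theorem 1 thus becomes $\Lambda D/n$, and the constant $\Lambda$ cannot be lowered.

### 2.2. Several incomplete components

Suppose that the permitted values of $\Delta$ are the full set $f$, some $K\ge1$ nonempty proper subsets, and possibly the empty set. Each component has at least two categories. Write $\pi_s(z)=P\{\Delta=s\mid Z=z\}$, and require $\pi_f\ge p_{\min}$, where $0<p_{\min}<1$. We compare two assumptions.

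- $\mathcal T_{\rm MAR}$: each $\pi_s(z)$ depends only on $z_s$.
- $\mathcal T_{\rm CC}$: each ratio $\pi_s(z)/\pi_f(z)$ depends only on $z_s$.

The second is the complete-case restriction of Little (1993); see also Tchetgen Tchetgen, Wang and Sun (2018). It is nonignorable in general.

**Theorem 5.** *Let $2\le N\le e^n$. All constants below depend only on $K$ and $p_{\min}$, and not on the numbers of categories.*

*(i) For $\mathcal T_{\rm CC}$, we have $\Omega(\kappa,\gamma)\le C(\kappa+\sqrt\gamma)$ and $\mathcal R_n(N)\asymp n^{-1/2}+D/n$.*

*(ii) The same conclusions hold for $\mathcal T_{\rm MAR}$ if $2(K-1)p_{\min}>K-2$.*

*(iii) Suppose that $2(K-1)p_{\min}<K-2$, that $k=K$, and that the $K$ patterns are the singletons. Then there is $\beta<1$ such that, for $\mathcal T_{\rm MAR}$ with $O(1+\log(n/D))$ categories per component, $\mathcal R_n(N)\ge c(D/n)^\beta$.*

With two incomplete components the price of MAR is therefore always linear. With three singleton patterns it stops being linear, uniformly in the numbers of categories, when $p_{\min}$ falls below $1/4$. The nonignorable model $\mathcal T_{\rm CC}$ has no such threshold. The boundary case between (ii) and (iii) is not treated here.

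### 2.3. An application

Let $W\in\{0,1\}$ be a class label. We count it as part of the always observed vector, so the mechanism may depend on it. Given a family $\mathbf\Psi$ of classifiers, let $\mathcal A_{\mathbf\Psi}$ consist of the sets $A_\Psi=\{(x,w):\Psi(x)\ne w\}$, and put $L(\Psi)=\mu(A_\Psi)$. Choose $\widehat\Psi$ to minimize $\widehat\mu_n(A_\Psi)$, and write $\mathcal E=L(\widehat\Psi)-\inf_{\Psi\in\mathbf\Psi}L(\Psi)$.

**Theorem 6.** *Let $\epsilon>0$.*

*(i) In the setting of Theorem 2,*

$$P\{\mathcal E>2r+2\epsilon\}\le2S(\mathcal A_{\mathbf\Psi},qn)e^{-n\gamma}+8S(\mathcal A_{\mathbf\Psi},n)e^{-n\epsilon^2/32}.$$

*(ii) In the setting of Theorem 4,*

$$P\{\mathcal E>2\Lambda D/n+2\epsilon\}\le C\,S(\mathcal A_{\mathbf\Psi},n)e^{-cnp_{\min}^2\epsilon^2}.$$

*(iii) In the setting of Theorem 4, let $D\to\infty$ and $D/n\to0$. There are classes $\mathcal P$ and a family of two classifiers such that any rule selecting one of the two has, under some distribution in the model, $\mathcal E\ge(2\Lambda-o(1))D/n$ with probability at least $\frac12-o(1)$.*

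## 3. Proofs

### Proof of Theorem 2

Condition on $Y_i=y_i$, $i\le n$, and fix $A$. Put

$$B_i=\{z:(y_i,z)\in A\},\qquad \theta(z^n)=\frac1n\sum_iI\{z_i\in B_i\},$$

so that $\mu_n(A)=\theta(Z^n)$. Number the members of $\mathcal P$ by $j$, and let $\pi_{j,i}$ be the value of the $j$th member at $y_i$. For a law $Q$ of $(J,Z^n,O^n)$, let

$$\mathcal K(Q)=E_Q\log\frac{Q(O^n\mid J,Z^n)}{\prod_i\pi_{J,i}(O_i\mid Z_i)}.$$

This is a Kullback–Leibler divergence between two linear functions of $Q$, so it is convex and lower semicontinuous. Hence $\mathcal Q=\{Q:\mathcal K(Q)\le n\gamma\}$ is compact and convex.

*Step 1.* Suppose that $Q^+,Q^-\in\mathcal Q$ give $O^n$ the same law. We claim that

$$E_{Q^+}\theta-E_{Q^-}\theta\le\Omega(D/n,\gamma).\tag{5}$$

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put

$$U=(T,O^{T-1}),\qquad Z=Z_T,\qquad O=O_T,\qquad\pi_{U,J}=\pi_{J,T}.$$

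The law of $(U,O)$ is the same for both signs, so this is a scenario. For either sign, the chain rule gives

$$I(J;O\mid U)=n^{-1}I(J;O^n)\le D/n.$$

The divergence in (3) equals

$$\frac1n\sum_iE\log\frac{Q(O_i\mid O^{i-1},J,Z_i)}{\pi_{J,i}(O_i\mid Z_i)}
=\frac{\mathcal K(Q)}n-\frac1n\sum_iI(O_i;Z^n\mid O^{i-1},J,Z_i)\le\gamma.$$

Finally, $E_{Q^\pm}\theta=Q^\pm\{Z\in B_T\}$, and $T$ is a function of $U$. The left side of (5) is therefore at most the gap, which proves (5).

*Step 2.* For $\phi:\mathcal O^n\to\mathbb R$ put

$$a(\phi)=\max_{Q\in\mathcal Q}E_Q(\phi-\theta),\qquad b(\phi)=\max_{Q\in\mathcal Q}E_Q(\theta-\phi).$$

By the minimax theorem for a bilinear function with one compact convex domain,

$$\inf_\phi\{a(\phi)+b(\phi)\}=\max_{Q^+,Q^-\in\mathcal Q}\ \inf_\phi\big\{E_{Q^+}(\theta-\phi)+E_{Q^-}(\phi-\theta)\big\}.$$

The inner infimum is $-\infty$ unless the two laws of $O^n$ agree. By (5), the right side is thus less than $2r$. After adding a constant to $\phi$ we may assume that $a(\phi)<r$ and $b(\phi)<r$. These conditions are open in $\phi$. Taking the first rational vector that meets them makes the choice measurable in $y_1,\dots,y_n$. Set $\widehat\mu_n(A)=\phi(O^n)$.

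*Step 3.* Fix $j$ and $z^n$, and let $P_0\in\mathcal Q$ be the corresponding law, for which $\mathcal K(P_0)=0$. Suppose that the event $F=\{\phi-\theta>(2v-1)r\}$ has $P_0(F)\ge e^{-vn\gamma}$. Then $\mathcal K(P_0(\cdot\mid F))=-\log P_0(F)\le vn\gamma$. By convexity,

$$Q=v^{-1}P_0(\cdot\mid F)+(1-v^{-1})P_0\in\mathcal Q.$$

Since $E_{P_0}(\phi-\theta)\ge-b(\phi)>-r$,

$$E_Q(\phi-\theta)>v^{-1}(2v-1)r-(1-v^{-1})r=r.$$

This contradicts $a(\phi)<r$. Hence $P_0(F)<e^{-vn\gamma}$, and the lower tail is treated in the same way.

Both $\widehat\mu_n(A)$ and $\mu_n(A)$ depend on $A$ only through its trace on $\{y_1,\dots,y_n\}\times\mathcal Z$. There are at most $S(\mathcal A,qn)$ such traces, and a union bound completes the proof. □

Two lemmas are needed for Theorem 3.

**Lemma 1.** *The function $\Omega$ is nondecreasing and concave. In (3) it is enough to let $U$ take six values and $J$ take $q|\mathcal O|+2$ values. If $\mathcal T$ is closed, $\Omega$ is upper semicontinuous.*

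*Proof.* Monotonicity is clear. To mix two scenarios, toss a coin and record the result in $U$. The gap, the informations and the divergences all average, which gives concavity.

Fix $u$ and a sign. The law of $(Z,O)$, the entropy of $O$ given $J$, and the divergence are averages over $j$. By Carathéodory's theorem, $q|\mathcal O|+2$ values of $J$ preserve them. The gap, the two informations and the two divergences are averages over $u$, so six values of $U$ preserve these.

With these sizes and $\mathcal T$ closed, the scenarios form a compact set. On it the gap and the informations are continuous, and the divergences are lower semicontinuous. This gives the last assertion. □

In particular,

$$\Omega(t\kappa,t\gamma)\ge t\,\Omega(\kappa,\gamma),\qquad0\le t\le1.\tag{6}$$

Now fix a scenario with gap $g>0$, finite divergences, and informations at most $\kappa$. Choose sets $B_u$ such that $\theta_\pm=Q^\pm\{Z\in B_U\}$ satisfy $\theta_+-\theta_-=g$. For $n$ independent draws from $Q^\pm$ put

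$$\imath_n=\sum_i\log\frac{Q^\pm(O_i\mid U_i,J_i)}{Q^\pm(O_i\mid U_i)},\qquad
\ell_n=\sum_i\log\frac{Q^\pm}{P^\pm}(U_i,J_i,Z_i,O_i).$$

For an integer $M\ge1$ and a number $b\ge0$, let

$$\tau_\pm=\min\Big\{\sqrt{n\kappa/2},\ \inf_{a>0}\big[Q^\pm\{\imath_n>\log M-a\}+e^{-a/2}\big]\Big\},\qquad
\Xi=\sum_\pm\big[\tau_\pm+Q^\pm\{\ell_n>b\}\big].$$

**Lemma 2.** *For each $\eta>0$ there are a set $A$, a class $\mathcal P$ with at most $2M$ members, and distributions $\mathbb P_c^\pm$, $c\le M$, in the model, with the following properties. First, $|\mu_c^\pm(A)-\theta_\pm|\le\eta$. Second, for all $\zeta\in(0,\infty]$ and all statistics $\psi_\pm\in[0,1]$ with $\psi_++\psi_-\ge1$,*

$$\max_{\pm,c}\ \mathbb E_c^\pm\big[\psi_\pm I\{|\mu_n(A)-\mu_c^\pm(A)|\le\zeta\}\big]\ge\tfrac12e^{-b}\big(1-\Xi-\eta-4e^{-2n\zeta^2}\big).$$

*Proof.* Let $Y=(U,V)$, with $V$ uniform on $\{1,\dots,\nu\}$ and independent of $U$. Identify the values of $Y$ with distinct points of $\mathbb R^d$. Put $A=\{(u,v,z):z\in B_u\}$.

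For each sign and each $c\le M$, draw a table $j_c^\pm(u,v)$ with independent entries from $Q^\pm(J\mid U=u)$. Given $Y=(u,v)$, write $j=j_c^\pm(u,v)$. Under $\mathbb P_c^\pm$, draw $Z$ from $Q^\pm(Z\mid u,j)$ and draw $O$ from the mechanism $\pi^\pm_{u,j}$. Each table thus defines one member of $\mathcal P$, extended by a fixed mechanism off the support of $Y$.

Define $\mathbb Q_c^\pm$ in the same way, except that $O$ is drawn from $Q^\pm(O\mid u,j,Z)$. On the full sample, $d\mathbb Q_c^\pm/d\mathbb P_c^\pm=e^{\ell_n}$, with $J_i=j_c^\pm(Y_i)$. Let $\overline{\mathbb Q}$ be the law of the observed data when each $O_i$ is drawn from $Q^\pm(O\mid U_i)$. This law does not depend on the sign.

Condition on $Y_1,\dots,Y_n$ being distinct, an event of probability at least $1-n^2/\nu$, and on their values. For a fixed sign, let $F_c$ be the density of $O^n$ under $\mathbb Q_c^\pm$ with respect to $\overline{\mathbb Q}$. As functions of the tables, the $F_c$ are independent and identically distributed with mean one. Split each $F_c$ according to whether it exceeds $Me^{-a}$, and consider the expected total variation distance between $M^{-1}\sum_c\mathbb Q_c^\pm$ and $\overline{\mathbb Q}$.

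- After averaging over the $Y_i$, the large parts contribute at most $Q^\pm\{\imath_n>\log M-a\}$.
- The average of the small parts has variance at most $e^{-a}$, so it contributes at most $e^{-a/2}$.

By convexity and Pinsker's inequality, the expected distance is also at most $\sqrt{n\kappa/2}$. It follows that

$$\Xi'=\sum_\pm\Big[\mathrm{TV}\Big(\frac1M\sum_c\mathbb Q_c^\pm,\overline{\mathbb Q}\Big)+\frac1M\sum_c\mathbb Q_c^\pm\{\ell_n>b\}\Big]$$

has expectation at most $\Xi+4n^2/\nu$. Here the distance is between laws of the observed data. Also, $\mu_c^\pm(A)\to\theta_\pm$ in probability as $\nu\to\infty$, by the law of large numbers. For large $\nu$ we can therefore fix tables with $\Xi'\le\Xi+\eta$ and $|\mu_c^\pm(A)-\theta_\pm|\le\eta$ for all $c$.

The $X_i$ have the same law under $\mathbb P_c^\pm$ and $\mathbb Q_c^\pm$. Let $G$ be the event in the lemma. Changing measure on $\{\ell_n\le b\}$ and using Hoeffding's inequality,

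$$\mathbb E_c^\pm[\psi_\pm I_G]\ge e^{-b}\big(E_{\mathbb Q_c^\pm}\psi_\pm-\mathbb Q_c^\pm\{\ell_n>b\}-2e^{-2n\zeta^2}\big).$$

Average over $c$, add the two signs, and use $E_{\overline{\mathbb Q}}(\psi_++\psi_-)\ge1$. □

Taking $\psi_\pm=\min\{1,|\widehat\mu-\theta_\pm|/g\}$ and $\zeta=\infty$, and letting $\eta\to0$, we obtain

$$\mathcal R_n(2M)\ge\tfrac12\,g\,e^{-b}(1-\Xi).\tag{7}$$

### Proof of Theorem 3

Throughout, $M=\lfloor N/2\rfloor\ge N/3$.

(i) The upper bound follows from (4) with $\gamma=1/n$ and $\mathcal A=\{A\}$, together with $E|\mu_n(A)-\mu(A)|\le n^{-1/2}$.

The lower bound $cn^{-1/2}$ is that for a Bernoulli mean, obtained by letting $A$ depend only on $Y$. For the other term, take any scenario admissible for $\kappa=10^{-4}D/n$ and $\gamma=1/n$. The negative part of a log-likelihood ratio has mean at most one. Hence $E(\ell_n)_+\le2$ and $E(\imath_n)_+\le n\kappa+1$.

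With $b=20$, Markov's inequality gives $Q^\pm\{\ell_n>b\}\le0.1$. If $D\le100$, then $\tau_\pm\le\sqrt{n\kappa/2}\le0.1$. If $D>100$, the choice $a=D/4$ gives

$$\tau_\pm\le2(n\kappa+1)/D+e^{-D/8}\le0.1.$$

Thus $\Xi\le0.4$, and (7) and (6) give the result.

(ii) Since $S(\mathcal A,qn)\le S(\mathcal A,n)^q$, we can choose $\gamma_n\to0$ with $n\gamma_n-\log S(\mathcal A,qn)\to\infty$. Lemma 1 gives $\limsup\Omega(D/n,\gamma_n)\le\Omega(\kappa,0)$. The upper bound now follows from (4) and (1).

For the lower bound, fix $t<1$ and a scenario admissible for $(t\kappa,0)$. Then $\ell_n=0$. The law of large numbers for $\imath_n$, with $a=\sqrt n$, shows that $\tau_\pm\to0$. By (7) with $b=0$, and by (6),

$$\liminf\mathcal R_n(N)\ge\tfrac12t\,\Omega(\kappa,0).$$

Let $t\to1$.

(iii) Take $N=\lfloor e^{n\kappa}\rfloor$. By (6) there are $t<1$ and a scenario admissible for $(t\kappa,t\gamma)$ with $g>2r$. Let $b=n\gamma'$, where $t\gamma<\gamma'<\gamma$. The law of large numbers gives $\Xi\to0$.

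Apply Lemma 2 with $\psi_\pm=I\{|\widehat\mu-\theta_\pm|\ge g/2\}$ and $\zeta=\eta<1/4$, where $g/2-2\eta>r$. For large $n$, one of the distributions gives the event $\{|\widehat\mu-\mu_n(A)|>r\}$ probability at least $\frac14e^{-n\gamma'}$. This exceeds $e^{-n\gamma}$. □

### Proof of Theorem 4

For a fixed $A$, replacing $Z$ by $I\{X\in A\}$ preserves (2). We therefore first bound $\Omega$ for binary $Z$, showing that

$$\tfrac12\Omega(\kappa,\gamma)\le\Lambda\kappa+3\sqrt\gamma/p_{\min}.\tag{8}$$

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For $a,b\in[p_{\min},1]$, Taylor's formula gives

$$\mathrm{kl}(a\|b)\ge\frac{(a-b)^2}{2(1-p_{\min})\max(a,b)}.$$

Also $b\sqrt{a/\max(a,b)}\ge p_{\min}$. The inequality of arithmetic and geometric means then yields, for every real $x$,

$$|x|\,|a-b|/b\le\Lambda\{\mathrm{kl}(a\|b)+2ax^2\}.\tag{9}$$

Take an admissible scenario, sets $B_u$, and either sign. Given $(U,J)$, let

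$$\xi=Q\{Z\in B_U\},\qquad p=Q\{\delta=1\},\qquad m=Q\{Z\in B_U\mid\delta=1\}.$$

Let $\bar p$ and $\bar m$ be the last two quantities given $U$ alone. They do not depend on the sign. Set $\bar m=0$ if $\bar p=0$, and $m=\bar m$ if $p=0$.

Let $e$ be the total variation distance between $Q$ and $P$ given $(U,J)$. Pinsker's inequality gives $Ee\le\sqrt{\gamma/2}$. If $\varpi\ge p_{\min}$ is the observation probability under $P$, then $|p-\varpi|\le e$ and $|pm-\varpi\xi|\le e$. Hence $|\xi-m|\le2e/p_{\min}$.

Put $p'=\max(p,p_{\min})$ and $\bar p'=\max(\bar p,p_{\min})$. Then $0\le p'-p\le e$ and $\mathrm{kl}(p'\|\bar p')\le\mathrm{kl}(p\|\bar p)$. Since $E[p(m-\bar m)\mid U]=0$, inequality (9) and Pinsker's inequality give

$$\begin{aligned}
|E(m-\bar m)|&=\big|E\,(m-\bar m)(1-p/\bar p')\big|\\
&\le\Lambda E\big\{\mathrm{kl}(p'\|\bar p')+2p'(m-\bar m)^2\big\}+Ee/p_{\min}\\
&\le\Lambda E\big\{\mathrm{kl}(p\|\bar p)+p\,\mathrm{kl}(m\|\bar m)\big\}+2Ee/p_{\min}.
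\end{aligned}$$

In the last line we used $2\Lambda\le1/p_{\min}$. The expectation of the expression in braces is at most $I(J;O\mid U)\le\kappa$, by data processing. Thus $|E\xi-E\bar m|\le\Lambda\kappa+4Ee/p_{\min}$ for both signs, and (8) follows.

(i) We clip all estimates to $[0,1]$. We may assume that $\epsilon\le1$, $\Lambda D/n\le1$ and $n\epsilon\ge8$, since otherwise the assertion is trivial. Put $n_0=\lceil n\epsilon/8\rceil\le n\epsilon/4$, $n_1=n-n_0$ and $S=S(\mathcal A,n)$.

Call two sets equivalent if they contain the same complete cases among the first $n_0$ observations. Choose one representative from each of the at most $S$ equivalence classes.

We use the following form of Theorem 12.7 of Devroye, Györfi and Lugosi (1996). For a class $\mathcal C$, the probability that some member of probability greater than $\eta$ contains none of $n_0$ sample points is at most $2S(\mathcal C,2n_0)2^{-n_0\eta/2}$. Apply it to the sets $\{\delta=1,\,X\in A\triangle A'\}$ with $\eta=p_{\min}\epsilon/8$. Except with probability $2S^22^{-np_{\min}\epsilon^2/128}$, every $A$ is then within $\mu$-distance $\epsilon/8$ of its representative.

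For each representative, apply Theorem 2 to the last $n_1$ cases, with $v=1$ and

$$\gamma=(p_{\min}\epsilon/24)^2,\qquad r=\Lambda D/n_1+\epsilon/4.$$

This is permitted by (8). Note that $\Lambda D/n_1\le\Lambda D/n+\epsilon/3$. By Hoeffding's inequality, the complete-data frequency of each representative is within $\epsilon/4$ of its probability, except with probability $2e^{-n_1\epsilon^2/8}$.

Give each $A$ the estimate of its representative. The total error is at most $\Lambda D/n+23\epsilon/24$, except with probability

$$2S^22^{-np_{\min}\epsilon^2/128}+2Se^{-n_1\gamma}+2Se^{-n_1\epsilon^2/8}.$$

The inequality $\min(1,x^2)\le x$ removes the square on $S$.

(ii) For the upper bound use (4) and (8) with $n\gamma=D/\sqrt n$. Then $n\gamma\to\infty$ and $\sqrt\gamma=o(D/n)$.

For the lower bound, fix $b\in(p_{\min},1)$ and a small $s>0$, and put $w=s/(2b\sqrt{1-b})$. Let $U$ be constant and $J$ uniform on $\{-1,1\}$. Given $J$, let $\delta$ and $Z$ be independent Bernoulli variables with means

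$$b+Js\qquad\text{and}\qquad\tfrac12\pm(sw/b-Jw).$$

For both signs $E\delta=b$ and $E\delta Z=b/2$, so this is a scenario with $\gamma=0$. Its gap is $g_0=2sw/b$. As $s\to0$, both informations equal

$$I_0=\frac{s^2}{2b(1-b)}+2bw^2+o(s^2)=\frac{s^2}{b(1-b)}+o(s^2).$$

Hence $g_0/I_0\to\sqrt{1-b}/b$, which is arbitrarily close to $2\Lambda$ when $b$ is close to $p_{\min}$.

Fix $b$, $s$ and $t<1$. Use this scenario with probability $\alpha=tD/(nI_0)$, recording the choice in $U$. Otherwise let $J$ be constant, $\delta=1$, and $Z$ be Bernoulli$(1/2)$ under both signs. The new gap is $\alpha g_0$. The variable $\imath_n$ has mean $tD$ and variance $O(D)$. With $a=(1-t)D/4$, Chebyshev's inequality gives $\Xi\to0$ whenever $D\to\infty$, where the constant $b$ of Lemma 2 is taken to be zero. By (7),

$$\mathcal R_n(N)\ge(1-o(1))\,\frac{tg_0}{2I_0}\cdot\frac Dn.$$

Now let $t\to1$, $s\to0$ and $b\to p_{\min}$. □

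For Theorem 5, write $H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, which is at most $\mathrm{KL}(P\|Q)$. Let $\xi\pi$ denote the law of $O$ when $Z\sim\xi$ and the mechanism is $\pi$.

**Lemma 3.** *Let $\Gamma\ge1$. Suppose that for every $B\subseteq\mathcal Z$, every $\xi^0$ and every $\pi^0\in\mathcal T$ there is $\phi:\mathcal O\to[-\Gamma,\Gamma]$ with*

$$|E_{\xi\pi}\phi-\xi(B)|\le\Gamma H^2(\xi\pi,\xi^0\pi^0)\qquad\text{for all }\xi\text{ and all }\pi\in\mathcal T.\tag{10}$$

*Then $\Omega(\kappa,\gamma)\le20\Gamma(\kappa+\sqrt\gamma)$.*

*Proof.* We may assume $\gamma\le1$. In an admissible scenario, let $P^\pm_{u,j}$ be the law of $O$ under $P^\pm$ given $(u,j)$. It has the form $\xi\pi$. Let $\bar Q_u$ be the common law of $O$ under $Q^\pm$ given $u$. Passing through the law of $O$ under $Q^\pm$ given $(u,j)$, the triangle inequality gives

$$EH^2(P^\pm_{U,J},\bar Q_U)\le2(\kappa+\gamma).$$

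For each $u$, let $\xi^0\pi^0$ be the law $P^+_{u,j}$ nearest to $\bar Q_u$. Let $\phi_u$ be the corresponding function for the set $B_u$. For both signs, the mean of $H^2(P^\pm_{U,J},\xi^0\pi^0)$ is at most $8(\kappa+\gamma)$. By (10) and Pinsker's inequality,

$$\big|Q^\pm\{Z\in B_U\}-E_{Q^\pm}\phi_U(O)\big|\le8\Gamma(\kappa+\gamma)+\Gamma\sqrt{2\gamma}.$$

The expectation $E_{Q^\pm}\phi_U(O)$ is the same for both signs, and the lemma follows. □

### Proof of Theorem 5

Write $p=p_{\min}$. Both models contain a copy of the binary model (2): use a single incomplete pattern, and let only one hidden component vary. The scenario in the previous proof, with (6) and Theorem 3(i), gives the lower bounds in (i) and (ii). For the upper bounds it is enough to verify (10). A superscript $0$ will refer to $(\xi^0,\pi^0)$, and $H^2$ will stand for $H^2(\xi\pi,\xi^0\pi^0)$.

(i) For an incomplete pattern $s$ and a value $z_s$, put

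$$\omega=\pi_s/\pi_f\le1/p,\qquad w=P\{\Delta=f,Z_s=z_s\},\qquad m=P\{Z\in B\mid\Delta=f,Z_s=z_s\},$$

with $m=0$ if $w=0$. Then

$$\xi(B)=P\{\Delta=f,Z\in B\}+\sum_{s,z_s}w\omega m.$$

The quantities $w$, $wm$ and $w\omega=P\{\Delta=s,Z_s=z_s\}$ are probabilities of observable events. Replace each $w\omega m$ by

$$m^0(w\omega)+\omega^0(wm)-\omega^0m^0w.$$

The result is $E_{\xi\pi}\phi$ for a function with $|\phi|\le1+(K+1)/p$. The error in each term is $w(\omega-\omega^0)(m-m^0)$.

Let $x$ denote $\omega$ or $m$, with upper bound $\bar x=1/p$ or $\bar x=1$ respectively. Then

$$\sqrt w\,|x-x^0|\le2\sqrt{\bar x}\,\Big(\big|\sqrt{wx}-\sqrt{w^0x^0}\big|+\sqrt{\bar x}\,\big|\sqrt w-\sqrt{w^0}\big|\Big).$$

By data processing, $\sum_{z_s}w(x-x^0)^2\le16\bar x^2H^2$. The Cauchy–Schwarz inequality now gives (10) with $\Gamma=16(K+1)/p$.

(ii) We may assume $\xi^0>0$, since the general case follows by taking a limit of uniformly bounded functions $\phi$. Let $E_s$ be conditional expectation given $Z_s$ under $\xi^0$. Consider the information operator $\mathcal I=\sum_s\pi_s^0E_s$ of Robins, Rotnitzky and Zhao (1994). It is self-adjoint on $L_2(\xi^0)$ and bounded below by $p$. Put

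$$h=\mathcal I^{-1}I_B,\qquad a_s=E_sh,\qquad\phi(s,z_s)=a_s(z_s).$$

Then $\sum_s\pi_s^0a_s=I_B$. By MAR,

$$\sum_s\int(\pi_s-\pi_s^0)a_s\,d\xi^0=\int h\sum_s(\pi_s-\pi_s^0)\,d\xi^0=0.$$

For $o=(s,z_s)$ write $x=\pi_s(z_s)$ and $y=\xi\{Z_s=z_s\}$. The last two identities give

$$E_{\xi\pi}\phi-\xi(B)=\sum_o(x-x^0)(y-y^0)\phi(o).$$

Each of $xy$, $x^0y$, $xy^0$ and $x^0y^0$ sums to one over $o$. By the Cauchy–Schwarz inequality,

$$(x+x^0)(y+y^0)\ge|x-x^0||y-y^0|+4\sqrt{xx^0yy^0}.$$

Summing over $o$ gives $\sum_o|x-x^0||y-y^0|\le2H^2$. So (10) holds with $\Gamma=2\|h\|_\infty+1$, and it remains to bound $h$.

Since $\mathcal I$ preserves means, $a_\emptyset=\xi^0(B)$. Hence

$$\pi_f^0h=g-\sum_s\pi_s^0a_s,\qquad|g|\le1,$$

where from now on $s$ runs over the $K$ nonempty incomplete patterns. Let $\mathsf M=\max_{s,z}(p+2\pi_s^0)|a_s|$, and suppose that it is attained at $(t,z_t)$. By symmetry assume $a_t(z_t)\ge0$. Some $z$ extending $z_t$ has $h(z)\ge a_t(z_t)$. At this point,

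$$p\,a_t\le\pi_f^0h\le1-\pi_t^0a_t+\sum_{s\ne t}\pi_s^0|a_s|.$$

Adding $2\pi_t^0a_t$ to both sides, and using the concavity of $x\mapsto x/(p+2x)$,

$$\mathsf M\le1+\mathsf M\sum_s\frac{\pi_s^0}{p+2\pi_s^0}\le1+\mathsf M\,\frac{K(1-p)}{Kp+2(1-p)}.$$

The last fraction is less than one exactly when $2(K-1)p>K-2$. Thus $\mathsf M$ is bounded in terms of $K$ and $p$, and $\|h\|_\infty\le(1+\mathsf M)/p$.

(iii) Put $\rho=1/K$ and $\lambda=p/(1-p)$. The hypothesis says that $(1-\rho)/(\lambda+\rho)>1$. We construct a scenario with $U$ constant and $\gamma=0$.

*The states.* The law of $Z$ is carried by states $(l,\sigma,i)$, where $0\le l\le L$, $\sigma=\pm1$ and $1\le i\le K$. In this state, component $i$ equals the symbol $(l,\sigma)$, and every other component equals $(l-1,\sigma)$. The two symbols $(-1,\pm1)$ are identified with each other, and so are the two symbols $(L,\pm1)$. The vector $Z$ still determines the state.

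*The mechanisms.* For constants $G>2$ and $x\in(0,1)$, let $x_l=xG^{l-L}$ for $l\ge0$, and $x_{-1}=0$. Put

$$w_l^\sigma=(1-p)\big(1-x_lI\{\sigma=(-1)^l\}\big).$$

Let $J=\sigma$ on states with $l=L$, and let $J$ be an independent uniform sign on all other states. A component with symbol $(l,\sigma)$, $l<L$, is the only one recorded with probability $w_l^\sigma/K$. For the symbol at level $L$ this probability is $w_L^J/K$. Otherwise the whole vector is recorded.

For each value of $J$ this mechanism lies in $\mathcal T_{\rm MAR}$. In state $(l,\sigma,i)$ the probability of a complete case is

$$c_l^\sigma=1-\rho w_l^\sigma-(1-\rho)w_{l-1}^\sigma\ge p.$$

*The masses.* Give state $(l,\sigma,i)$ the mass $\rho b_l/c_l^\sigma$, so that the complete cases are symmetric in $\sigma$. For $0\le l<L$, a given component is recorded alone with value $(l,\sigma)$ with probability

$$\rho\,w_l^\sigma\big\{\rho b_l/c_l^\sigma+(1-\rho)b_{l+1}/c_{l+1}^\sigma\big\}.$$

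This does not depend on $\sigma$ if $\rho b_l\alpha_l=(1-\rho)b_{l+1}\alpha_l'$, where

$$\alpha_l=\frac1{1+(1-\rho)x_{l-1}/\lambda}-\frac{1-x_l}{1+\rho x_l/\lambda},\qquad
\alpha_l'=\frac{1-x_l}{1+(1-\rho)x_l/\lambda}-\frac1{1+\rho x_{l+1}/\lambda}.$$

Let $x\to0$ and then $G\to\infty$. Uniformly in $l$ and $L$,

$$\frac{\lambda\alpha_l}{x_l}\to\lambda+\rho,\qquad\frac{\lambda\alpha_l'}{Gx_l}\to\rho,\qquad
\frac{b_l}{Gb_{l+1}}\to\frac{1-\rho}{\lambda+\rho}>1.$$

We may therefore fix $G$, $x$ and $a>0$, depending only on $K$ and $p$, such that the balance equations have a positive solution with $b_l/b_{l+1}\ge G^{1+a}$. Normalizing the total mass to one gives $p/4\le b_0\le1$.

*The scenario.* Call this law $Q^+$. Let $Q^-$ be its image, with the mechanisms transformed accordingly, when $\sigma$ is reversed in every symbol. The law of $O$ is invariant under this reversal, so we have a scenario.

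The pair $(Z,O)$ is independent of $J$ below level $L$, and determines $J$ at level $L$. Hence

$$I(J;O)\le Q^\pm\{l=L\}\log2\le2G^{-(1+a)L}/p.$$

The gap is at least

$$b_0\,\big|1/c_0^{+1}-1/c_0^{-1}\big|\ge b_0(1-p)\rho xG^{-L}.$$

Take the least $L\ge1$ with $2G^{-(1+a)L}/p\le D/n$. Then $\Omega(D/n,0)\ge c(D/n)^{1/(1+a)}$, and each component has $2L+2$ categories. Theorem 3(i), whose constants are universal, completes the proof with $\beta=1/(1+a)$. □

### Proof of Theorem 6

The minimizer $\widehat\Psi$ exists because $\widehat\mu_n$ takes finitely many values on $\mathcal A_{\mathbf\Psi}$. By its definition,

$$\mathcal E\le2\sup_{A\in\mathcal A_{\mathbf\Psi}}|\widehat\mu_n(A)-\mu(A)|.$$

Part (i) follows from Theorem 2 and (1), and part (ii) from Theorem 4(i).

For (iii), take $W\equiv1$, binary $Z$, and the two classifiers $z$ and $1-z$. Use the final scenario in the proof of Theorem 4(ii), with $B_u=\{1\}$. Then $\theta_\pm=\frac12\pm\frac g2$, where $g=\alpha g_0=(tg_0/I_0)D/n$.

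Apply Lemma 2 with $b=0$, $\zeta=\infty$ and $\eta=o(g)$. Let $\psi_\pm$ indicate that the rule selects the classifier that is worse under the sign $\pm$, so that $\psi_++\psi_-=1$. Under one of the distributions, the rule has excess error at least $g-2\eta$ with probability at least $\frac12-o(1)$. Finally, let $tg_0/I_0$ tend to $2\Lambda$ sufficiently slowly. □
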